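# A Short Proof That PDDL Axioms Are Equivalent to Least Fixed Point Logic on Finite Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Axioms in the planning language PDDL define derived predicates by recursive first-order rules. The standard allows derived predicates to occur only positively in these rules, while a common generalization allows stratified negation. Grundke and Röger showed that, on finite structures, both formalisms have the expressive power of least fixed point logic. Their proof relies on Immerman's normal form theorem, whose classical proofs compare the stages of a fixed point and separately merge nested fixed points. We give a short, self-contained proof. One construction with three axiom schemata handles negation and nesting together, and the translation from the logic becomes a plain induction on formulas. The construction also removes negative occurrences of derived predicates from stratified programs in polynomial time.

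## 1 Introduction

A state of a planning task has two kinds of predicates. Actions set the *basic* predicates, and axioms compute the *derived* predicates from them. In an electrical network, for example, the axiom

$$\mathit{powered}(x)\leftarrow \mathit{source}(x)\lor\exists y\,(\mathit{powered}(y)\land \mathit{wire}(y,x))\tag{1}$$

defines *powered* as the smallest set that contains the sources and is closed under following wires. A modeller may then wish to add

$$\mathit{safe}(x)\leftarrow\lnot \mathit{powered}(x).\tag{2}$$

The PDDL standard (Edelkamp and Hoffmann 2004) rules out (2), because a derived predicate occurs negatively. Thiébaux, Hoffmann, and Nebel (2005) admit it, because *powered* can be computed completely before *safe*. Following Grundke and Röger (2026), we call the first formalism $\mathrm{AP}_0$ and the second $\mathrm{AP}$.

The obvious attempt to avoid the negation is to call a node safe if it is not a source and all its predecessors are safe. This fails on an unpowered cycle, where every node waits for another one.

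Nevertheless, Grundke and Röger proved that on finite structures $\mathrm{AP}$ and $\mathrm{AP}_0$ are both equivalent to least fixed point logic ($\mathrm{LFP}$). For the hard direction they cite the normal form theorem of Immerman (1986), as stated by Libkin (2004, Cor. 10.13): every $\mathrm{LFP}$ formula is equivalent to one simultaneous fixed point of positive first-order formulas.

We prove their theorem without this result. Our contributions are as follows:

- Section 3 contains the complete proof. Its core turns a program that computes *one step* of an iteration, together with the complement, into a program that does the same for the *limit*.
- Section 4 compares the argument with earlier proofs and identifies the ideas it takes from them, in particular from Gurevich and Shelah (1986).
- Section 5 derives a polynomial-time compilation from $\mathrm{AP}$ to $\mathrm{AP}_0$.

We begin with the definitions and the few elementary facts that we need.

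## 2 Background

We use first-order logic with equality and the truth values $\top$ and $\bot$. A vocabulary $\sigma$ consists of finitely many predicates and constants. Every structure $\mathcal S$ has a finite universe $U$, on which we assume no order. We write $(\mathcal S,P/X)$ for the expansion of $\mathcal S$ that interprets $P$ as $X$, and $\varphi(\vec x)$ for a formula with free variables among $\vec x$.

An occurrence of a predicate is *positive* or *negative* according to whether the number of negations above it is even or odd. A formula is *positive in* $P$ if $P$ has no negative occurrence in it.

### Expressiveness

A $k$-ary *query* maps each $\sigma$-structure to a subset of $U^k$. A formula $\varphi(\vec x)$ expresses the query that returns its satisfying tuples. For formalisms $A$ and $B$, we write $A\le B$ if $B$ expresses every query that $A$ expresses, and $A=B$ if the converse holds as well.

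### Fixed Points

Let $F$ be an operator on the subsets of a finite set. Its *stages* are $X_0=\emptyset$ and $X_{i+1}=F(X_i)$. It is *inductive* if $X_i\subseteq X_{i+1}$ for all $i$. The stages are then eventually constant, and $X_\infty$ denotes their final value.

A monotone operator is inductive, and its $X_\infty$ is the least set $Y$ with $F(Y)\subseteq Y$. Indeed, for any such $Y$, the inclusion $X_i\subseteq Y$ implies $X_{i+1}\subseteq F(Y)\subseteq Y$.

### Least Fixed Point Logic

The logic $\mathrm{LFP}$ has one formation rule beyond those of first-order logic. Let $P$ be $k$-ary, let $\varphi(x_1,\dots,x_k)$ be a formula over $\sigma\cup\{P\}$ that is positive in $P$, and let $\vec u$ be a $k$-tuple of terms. Then $[\mathbf{lfp}_{P,\vec x}\,\varphi](\vec u)$ is a formula over $\sigma$. It states that $\vec u\in X_\infty$ for the operator

$$F_\varphi(X)=\{\vec o\mid(\mathcal S,P/X)\models\varphi(\vec o)\}.$$

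A formula that is positive in $P$ is monotone in $P$ (Libkin 2004, Lemma 10.7), so this is well defined. The formula $\varphi$ may contain further fixed points, which may be negated and may mention $P$.

### Axiom Programs

An *axiom* $P(\vec x)\leftarrow\varphi(\vec x)$ consists of a *head* atom and a first-order *body*. By adding equalities to the body, we can always arrange that the arguments of the head are distinct variables and are exactly the free variables of the body. A predicate is *derived* if it occurs in a head, and *basic* otherwise.

**Definition 1 ($\mathrm{AP}$, $\mathrm{AP}_0$).** A *stratified program* is a sequence $\langle\Pi_1,\dots,\Pi_n\rangle$ of finite sets of axioms, called *strata*. Each derived predicate has all its axioms in one stratum. It may occur positively in the bodies of that stratum, arbitrarily in the bodies of later strata, and not at all in earlier ones. A program is *semipositive* if it has a single stratum. The classes of stratified and semipositive programs are $\mathrm{AP}$ and $\mathrm{AP}_0$.

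Let $\Pi$ be semipositive and let $\mathcal S$ interpret its basic vocabulary. A *model of $\Pi$ over $\mathcal S$* is an interpretation of the derived predicates under which every axiom holds as a universally quantified implication. We compare interpretations by inclusion of their true ground atoms.

Applying all axioms once is a monotone operator on sets of derived ground atoms, and the result $\mathcal S[\Pi]$ of the program is its final stage. By the fact on monotone operators above,

$$\mathcal S[\Pi]\text{ is the least model of }\Pi\text{ over }\mathcal S.\tag{LM}$$

A stratified program evaluates its strata in order, each treating the predicates of earlier strata as basic. A program with a designated derived predicate expresses the query that returns the resulting interpretation of this predicate.

### Tagged Tuples

It is convenient to let a variable range over a *sort*, by which we mean a formal disjoint union $D=U^{k_1}\sqcup\dots\sqcup U^{k_m}$. This is only an abbreviation:

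- A predicate with an argument of sort $D$ stands for $m$ predicates, one per summand.
- An axiom with a free variable of sort $D$ stands for $m$ axioms.
- An existential (universal) quantifier over $D$ stands for a disjunction (conjunction) of $m$ formulas with ordinary quantifiers.

None of these expansions introduces a negation. We also allow queries to return subsets of a sort.

## 3 Equivalence of AP and AP₀ to LFP

By definition, $\mathrm{AP}_0\le\mathrm{AP}$. We close the cycle with $\mathrm{LFP}\le\mathrm{AP}_0$ (Theorem 2) and $\mathrm{AP}\le\mathrm{LFP}$ (Theorem 3). For the first of these, we translate each formula together with its negation.

**Definition 2 (Deciding a query).** A semipositive program *decides* a query if it has derived predicates $Q^+$ and $Q^-$, its *outputs*, which on every structure evaluate to the value of the query and to its complement, respectively.

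The main step is to pass from an operator to its final stage. We would like to store all stages in a table, but we have no numbers with which to label the rows. We therefore label a stage with any tuple that is new in it, and use one extra label for the empty stage. In this section, only the case $D=U^k$ of the following theorem is needed.

**Theorem 1.** *Let $\Pi$ be a semipositive program with basic vocabulary $\sigma\cup\{P\}$ that decides a query, where $P$ and the outputs $Q^\pm$ have the same sort $D$. For a finite $\sigma$-structure $\mathcal S$, let $F(X)$ be the value of this query on $(\mathcal S,P/X)$. If $F$ is inductive for every $\mathcal S$, then a semipositive program with basic vocabulary $\sigma$ decides the query $\mathcal S\mapsto X_\infty$.*

*Proof.* The variables $t,x,z$ range over $D$. The variable $s$ ranges over the *labels* $\{0\}\sqcup D$, where $\{0\}$ is a summand $U^0$. We write a label argument as a subscript, and use fresh predicates $P^\pm$ and $R^\pm$.

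The new program $\Pi'$ contains a *copy* of every axiom of $\Pi$, obtained by replacing

- each atom $A(\vec u)$ with a derived predicate $A$ by $A_s(\vec u)$,
- each positive occurrence $P(u)$ by $P^+_s(u)$, and
- each negative occurrence $P(u)$ by $\lnot P^-_s(u)$.

It also contains the following *start*, *step* and *stop* axioms, where $\pm$ is read once as $+$ and once as $-$:

$$P^+_0(x)\leftarrow\bot,\qquad P^-_0(x)\leftarrow\top\tag{3}$$

$$P^\pm_t(x)\leftarrow\exists s\,\big(P^-_s(t)\land Q^+_s(t)\land Q^\pm_s(x)\big)\tag{4}$$

$$R^\pm(x)\leftarrow\exists s\,\big(\forall z\,(P^+_s(z)\lor Q^-_s(z))\land P^\pm_s(x)\big)\tag{5}$$

All derived predicates occur positively, so $\Pi'$ is semipositive. We show that it decides $X_\infty$ with outputs $R^\pm$.

Fix $\mathcal S$. In an interpretation of the derived predicates of $\Pi'$, we say that a label $s$ *stores* $X$ if $P^+_s=X$ and $P^-_s=D\setminus X$. The *slice* of $s$ consists of the relations $A_s$ for the derived predicates $A$ of $\Pi$. By construction:

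> **(A)** If $s$ stores $X$, then the copies hold for $s$ iff the slice of $s$ is a model of $\Pi$ over $(\mathcal S,P/X)$.

We assign a stage $Y_s$ to every label. For $t\in X_\infty$, let $Y_t$ be the first stage that contains $t$. For all other labels, including $0$, let $Y_s=\emptyset$. Since the stages increase:

> **(B)** If $t\in F(Y_s)\setminus Y_s$, then $Y_t=F(Y_s)$.

*Nothing wrong is derived.* Let $I$ be the interpretation in which every label $s$ stores $Y_s$ and has the slice $(\mathcal S,P/Y_s)[\Pi]$, and in which $R^+$ is $X_\infty$ and $R^-$ its complement. As $\Pi$ decides the query, $Q^+_s$ is $F(Y_s)$ and $Q^-_s$ its complement.

The copies hold in $I$ by (A), and (3) holds because $Y_0=\emptyset$. If $s$ witnesses the body of (4), then $t\in F(Y_s)\setminus Y_s$. Hence $P^\pm_t=Q^\pm_s$ by (B), and the head is true. If $s$ witnesses the body of (5), then $F(Y_s)\subseteq Y_s$, so the stage $Y_s$ is $X_\infty$. Hence $R^\pm=P^\pm_s$, and again the head is true. Thus $I$ is a model, and by (LM) the result $M=\mathcal S[\Pi']$ satisfies $M\subseteq I$.

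*Enough is derived.* Call a label $s$ *complete* if it stores $Y_s$ in $M$. By (A) and (LM), the slice of a complete label in $M$ contains its slice in $I$. The two slices are therefore equal, so also in $M$ the relation $Q^+_s$ is $F(Y_s)$ and $Q^-_s$ its complement.

We show by induction that every stage $X_i$ is $Y_s$ for a complete label $s$. For $X_0$, the label $0$ is complete by (3). Suppose that $s$ is complete and $Y_s=X_i$. If $X_{i+1}=X_i$, we keep $s$. Otherwise we choose $t\in X_{i+1}\setminus X_i$, so that $Y_t=X_{i+1}$. Both $P^-_s(t)$ and $Q^+_s(t)$ hold in $M$, so (4) gives $P^+_t\supseteq Y_t$ and $P^-_t\supseteq D\setminus Y_t$. Since $M\subseteq I$, the label $t$ is complete.

As $D$ is finite, $X_\infty$ is a stage and hence has a complete label $s$. This label satisfies the universal condition in (5), because $F(X_\infty)=X_\infty$. So $R^+\supseteq X_\infty$ and $R^-\supseteq D\setminus X_\infty$ in $M$, with equality because $M\subseteq I$. ∎

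As an example, let $P$ be *powered*, let $\varphi$ be the body of (1), and let $\Pi$ consist of $Q^+(x)\leftarrow\varphi$ and $Q^-(x)\leftarrow\lnot\varphi$. Take nodes $a,b,c$, where $a$ is the only source and the wires are $(a,b)$ and $(c,c)$. The program $\Pi'$ fills in this table row by row:

| $s$ | $P^+_s$ | $P^-_s$ | $Q^+_s$ | $Q^-_s$ |
|---|---|---|---|---|
| $0$ | $\emptyset$ | $\{a,b,c\}$ | $\{a\}$ | $\{b,c\}$ |
| $a$ | $\{a\}$ | $\{b,c\}$ | $\{a,b\}$ | $\{c\}$ |
| $b$ | $\{a,b\}$ | $\{c\}$ | $\{a,b\}$ | $\{c\}$ |

Row $b$ passes the test in (5) and yields $R^-(c)$. The node on the unpowered cycle is thus recognized as safe.

**Theorem 2.** *On finite structures, every $\mathrm{LFP}$ query is decided by a semipositive program. In particular, $\mathrm{LFP}\le\mathrm{AP}_0$.*

*Proof.* We use induction on the length of $\varphi(\vec x)$, for all vocabularies at once, and treat $\lor$ and $\forall$ as abbreviations. For the immediate subformulas $\psi_i$, take deciding programs with outputs $Q_i^\pm$ and disjoint derived predicates.

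If $\varphi$ is $[\mathbf{lfp}_{P,\vec y}\,\psi_1](\vec u)$, then $P$ belongs to the basic vocabulary of the program for $\psi_1(\vec y)$. The operator $F_{\psi_1}$ is monotone and hence inductive. In this case we replace that program by the one from Theorem 1, with outputs $R^\pm$.

In every case, we take the union of the programs and add two axioms with fresh heads:

| $\varphi(\vec x)$ | body for $Q^+(\vec x)$ | body for $Q^-(\vec x)$ |
|---|---|---|
| atomic | $\varphi$ | $\lnot\varphi$ |
| $\lnot\psi_1$ | $Q_1^-(\vec x)$ | $Q_1^+(\vec x)$ |
| $\psi_1\land\psi_2$ | $Q_1^+(\vec x)\land Q_2^+(\vec x)$ | $Q_1^-(\vec x)\lor Q_2^-(\vec x)$ |
| $\exists y\,\psi_1$ | $\exists y\,Q_1^+(\vec x,y)$ | $\forall y\,Q_1^-(\vec x,y)$ |
| $[\mathbf{lfp}_{P,\vec y}\,\psi_1](\vec u)$ | $R^+(\vec u)$ | $R^-(\vec u)$ |

The result is semipositive. The subprograms share no derived predicates and the new heads occur in no body. The old predicates therefore keep their values, and each new one holds exactly where its body does. So the program decides $\varphi$. ∎

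Some definitions of $\mathrm{LFP}$ allow further free variables in the body of a fixed point. The proof covers them as well. Treat these variables as constants while translating that fixed point, and then make them additional arguments of all derived predicates. The axioms for different values of these arguments do not interact.

The remaining direction is routine. It uses the elimination method of Bekić (1984), which we include to keep the proof self-contained.

**Theorem 3.** *On finite structures, $\mathrm{AP}\le\mathrm{LFP}$.*

*Proof.* Consider first one stratum. Joining bodies by disjunction, we may assume that it consists of rules $P_i(\vec x_i)\leftarrow\varphi_i$ for distinct predicates $P_1,\dots,P_m$. We show by induction on $m$ that every component of the least model is $\mathrm{LFP}$-definable, even if the $\varphi_i$ are arbitrary $\mathrm{LFP}$ formulas positive in $P_1,\dots,P_m$. Substitutions rename bound symbols where necessary.

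The case $m=1$ is the semantics of $\mathbf{lfp}$. For $m>1$, let $\theta(\vec u)=[\mathbf{lfp}_{P_m,\vec x_m}\,\varphi_m](\vec u)$. This formula is positive in $P_1,\dots,P_{m-1}$, so the relation $H(Y)$ that it defines is monotone in their interpretation $Y$. Substituting $\theta$ for $P_m$ in the first $m-1$ rules gives a smaller positive system. Let $Y^*$ be its least model. Then $(Y^*,H(Y^*))$ is a model of the original system.

Let $(Y,Z)$ be any model of the original system. The last rule gives $H(Y)\subseteq Z$. By monotonicity, $Y$ is then a model of the smaller system. Hence $Y^*\subseteq Y$ and $H(Y^*)\subseteq H(Y)\subseteq Z$, so $(Y^*,H(Y^*))$ is the least model. The induction hypothesis provides formulas for $Y^*$, and substituting them into $\theta$ defines $H(Y^*)$.

For a stratified program, we apply this to the strata in order and replace the predicates of earlier strata by their formulas. Only basic predicates are free in these formulas, so no positivity requirement is affected. ∎

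Together, the three inclusions give the theorem of Grundke and Röger (2026, Cor. 1).

**Corollary 1.** *On finite structures, $\mathrm{AP}=\mathrm{AP}_0=\mathrm{LFP}$.*

## 4 Relationship to Earlier Proofs

A semipositive program is a single simultaneous fixed point of positive first-order formulas. Theorem 2 thus contains Immerman's normal form, and the relevant comparison is with the proofs of that result.

Immerman (1986) complements a fixed point by using the stage comparison theorem of Moschovakis (1974) to identify a tuple of the last stage. Gurevich and Shelah (1986) are closest to our construction. They simulate a non-monotone induction by a positive one that carries information on both membership and non-membership in its stages. Leivant (1990), in the presentation of Libkin (2004), defines five stage relations by mutual recursion. Grundke and Röger (2026, Thm. 7) carry this out for axioms. They verify five axioms and then run an induction with five base cases and five step cases.

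We owe the two-sided representation of stages to this line of work. For $t\in X_\infty$, our $P^+_t(x)$ and $P^-_t(x)$ say that $x$ is, or is not, derived by the time $t$ is. These are the classical comparison relations, restricted to such $t$. The test in (5) is a form of Immerman's detection of the last stage. New tuples also serve as timestamps in the simulation of fixed point queries by inflationary Datalog (Abiteboul and Vianu 1991; Abiteboul, Hull, and Vianu 1995, Ch. 14).

The simplification lies in how these ideas are combined, and it has two sources.

First, each row of the table is computed from a single earlier row, and we only need to know that each stage has some complete label. Correctness then amounts to exhibiting one model and following the stages once. The label $0$ makes separate cases for the first stage and for an empty fixed point unnecessary.

Second, Theorem 1 accepts an arbitrary deciding *program* as the step of the iteration, and it returns a program of the same kind. The earlier proofs need an additional argument to merge nested fixed points (see Ebbinghaus and Flum 1995). Nesting also interacts with negation. Complementing an inner fixed point uses its body in both polarities, which can destroy the positivity of an outer predicate in that body. In our induction the outer predicate is still basic at this point, so its polarity does not matter. No merging lemma or preliminary normal form is required.

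Since Theorem 1 only asks for an inductive operator, it also covers inflationary fixed point logic ($\mathrm{IFP}$). This logic drops the positivity requirement and iterates $X\mapsto X\cup F_\varphi(X)$.

**Corollary 2 (Gurevich and Shelah 1986).** *On finite structures, $\mathrm{IFP}=\mathrm{LFP}$.*

*Proof.* A program that decides $\varphi$ extends to one that decides $P(\vec x)\lor\varphi$, by the first three rows of the table in the proof of Theorem 2. The operator of this formula is always inductive, so Theorem 1 applies. The same induction therefore gives $\mathrm{IFP}\le\mathrm{AP}_0\le\mathrm{LFP}$. Conversely, for positive $\varphi$ the two iterations have the same stages. ∎

## 5 Eliminating Negative Occurrences

Grundke and Röger complement their theorem with a polynomial-time compilation from $\mathrm{AP}$ to $\mathrm{AP}_0$. We obtain such a compilation by applying Theorem 1 once to each stratum.

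**Theorem 4.** *Every stratified program can be transformed in polynomial time into a semipositive program that, on every finite structure, gives all original derived predicates the same interpretation. The maximal arity of derived predicates at most doubles.*

*Proof.* Let the strata be $\Pi_1,\dots,\Pi_n$. Write $\Pi_\ell$ as axioms $P_i(\vec x_i)\leftarrow\varphi_i$ for distinct predicates $P_1,\dots,P_m$ of arities $k_1,\dots,k_m$. We regard these as one predicate $P$ of sort $U^{k_1}\sqcup\dots\sqcup U^{k_m}$. With $P$ and the predicates of earlier strata treated as basic, the axioms

$$Q_i^+(\vec x_i)\leftarrow\varphi_i,\qquad Q_i^-(\vec x_i)\leftarrow\lnot\varphi_i\qquad(1\le i\le m)$$

decide one application of the monotone operator of $\Pi_\ell$. Let $\Gamma_\ell$ be the program that Theorem 1 constructs from them, with fresh auxiliary predicates. Rename the components of $R^+$ to $P_i$ and those of $R^-$ to $\bar P_i$.

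By induction on the strata, $\langle\Gamma_1,\dots,\Gamma_n\rangle$ gives every original derived predicate $A$ its original value and gives $\bar A$ the complement. Any derived predicate that still occurs negatively is such an $A$ from an earlier stratum. We replace each negative occurrence $A(\vec u)$ by $\lnot\bar A(\vec u)$. This preserves the stratification and the result $M$, and all derived predicates now occur only positively.

We output the union of the strata. Clearly $M$ is a model of it. Let $N$ be any model, and suppose that $N$ contains $M$ on the strata before $\Gamma_\ell$. Shrinking the predicates of these strata to their values in $M$ keeps the axioms of $\Gamma_\ell$ true, since the bodies are positive. By (LM), $N$ then contains $M$ on $\Gamma_\ell$ as well. So $M$ is the least model of the union.

With the sorts expanded, $\Gamma_\ell$ consists of $2(m+1)$ copies of each $\varphi_i$ and $O(m^3)$ further atoms with derived predicates. Each new predicate has arity at most $2\max_i k_i$. No stratum copies the axioms of another, so the whole construction takes polynomial time. ∎

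## 6 Conclusion and Future Work

We gave a self-contained proof that stratified and semipositive axiom programs express exactly the $\mathrm{LFP}$ queries on finite structures. Its only substantial step is Theorem 1, which starts, advances and stops an iteration on a table of stages and their complements. The same step yields the theorems of Immerman and of Gurevich and Shelah, and a polynomial-time elimination of stratified negation.

Like the compilation of Grundke and Röger, ours can double the arity of derived predicates, which is costly for planners that ground their input. We have not evaluated it experimentally. It would be useful to know for which planning domains shorter labels suffice to tell the stages apart.
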